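# Inverting rates-across-sites models: explicit bounds for identifiability with unknown rates, and applications to MLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a binary phylogenetic tree with positive edge lengths is determined by its site pattern distribution, when sites evolve under an unknown stationary reversible Markov process at rates drawn from an unknown distribution. Among models with at most $m$ rates, $54m$ leaves suffice to determine the tree and, up to scale, all numerical parameters. This holds for any number of states and without any genericity assumption, and linear growth in $m$ is necessary. On such trees maximum likelihood estimation (MLE) over these models is consistent when the true number of rates is $m$. If the competing rate distributions are unrestricted, then for almost every rate matrix, all sufficiently large trees are identifiable if and only if the true rate distribution has finite support.

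## 1 Review of rates-across-sites models

Let $S$ be a set of $r\ge2$ states. A *model* is a quadruple $\theta=(T,t,Q,D)$, where

- $T$ is a binary tree with $n\ge4$ labelled leaves;
- $t$ assigns a positive length to each edge of $T$;
- $Q$ is an irreducible reversible rate matrix on $S$, with stationary distribution $\pi$;
- $D$ is a probability distribution on $[0,\infty)$, not concentrated at $0$.

Write $P_s=e^{sQ}$. To generate a site, draw a rate $R$ from $D$, and then run the stationary Markov process $(X_v)$ on $T$ with transition matrix $P_{Rt_e}$ on the edge $e$. Let $p_\theta$ be the distribution of the resulting pattern at the leaves. We say that $\theta$ *has $m$ rates* if the support of $D$ has $m$ points. The rate $0$, which describes invariable sites, is allowed.

Replacing $(t,Q,R)$ by $(at,bQ,R/(ab))$, for $a,b>0$, does not change $p_\theta$, and we call such models *equivalent*. Convergence of models on a fixed tree refers to the representatives with total edge length $1$ and $\operatorname{tr}Q=-1$, with weak convergence for $D$.

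A family of models is a parametric random function in the sense of Steel and Székely [15]. The tree is to be recovered, and $(t,Q,D)$ is a nuisance parameter. By Theorem 4 of [15], MLE from $k$ independent sites returns $T$ with probability tending to $1$ as $k\to\infty$, provided that

$$\inf\{\|p_\theta-p_{\theta'}\|_1:\ \theta'\text{ is in the family and }T'\ne T\}>0. \tag{1}$$

In the remarks following that theorem, they note that different trees give different distributions if $D$ is known, and that this may fail if $D$ is unknown. The failure was discovered by Steel, Székely and Hendy [16] for the symmetric two-state process. In practice $D$ is unknown, so one wants to know when (1) holds nonetheless.

Identifiability has since been studied for continuous gamma distributions [1], also with invariable sites [4]. Phylogenetic programs, however, use finitely many rates, either obtained by discretizing a gamma distribution [18] or left free [19]. Nguyen, von Haeseler and Minh [11] point out that identifiability of the usual discrete gamma model with invariable sites had not been proved.

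The results we know of for several rate classes concern generic parameters. They cover tree identification with fewer classes than states [2], mixtures of general Markov models on trees with logarithmically many leaves [12], and certain twenty-state models [20]. A theorem about generic mixtures of general Markov models need not apply to any of the models above, since these may all lie in its exceptional set. In another direction, Mossel and Roch [10] recover large trees under non-parametric rate distributions, assuming that the edge lengths lie in a fixed interval and that $D$ satisfies a regularity condition.

Our main result, Theorem 1, has no exceptional set. If $n\ge54m$, then two models with at most $m$ rates and the same pattern distribution are equivalent, and (1) holds in this family at every model with exactly $m$ rates. For almost all edge lengths, $O(\log m)$ leaves are enough for (1). Theorem 2 shows that both orders of growth are best possible for each fixed $r$. It also extends the non-identifiability found in [16] to almost every reversible rate matrix and every rate distribution of infinite support, for trees with short interior edges. Theorem 3 gives the converse: on large enough trees, a model with finitely many rates is distinguished from all inequivalent models, whatever their rate distributions.

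## 2 Moments and flattenings

The matrix $P_s$ is invertible for every real $s$, and its entries are positive for $s>0$. If $Qf=-\lambda f$ and $f\neq0$, we call $f$ an eigenfunction with eigenvalue $\lambda$. There is an orthonormal basis $f_0=1,f_1,\dots,f_{r-1}$ of $L^2(\pi)$ consisting of real eigenfunctions, with $\lambda_0=0$ and $\lambda_a>0$ for $a\ge1$. We write $\pi(g)$ for the mean of $g$ under $\pi$.

The function $M(\xi)=\mathbb E\,e^{-\xi R}$ is strictly decreasing on $[0,\infty)$. Hence, for $s>0$, the matrix $\mathbb E\,P_{Rs}$ has the same eigenspaces as $Q$. In particular, $p_\theta$ determines $\pi$ and these eigenspaces. Let $d$ denote distance in the tree. For distinct leaves $i,j$,

$$\mathbb E[f_a(X_i)f_a(X_j)]=M(\lambda_a d(i,j)). \tag{2}$$

If the leaves $i,j,l$ are at distances $d_1,d_2,d_3$ from their median, then conditioning on $R$ and on the state of the median gives

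$$\mathbb E[f_a(X_i)f_b(X_j)f_c(X_l)]=\pi(f_af_bf_c)\,M(\lambda_ad_1+\lambda_bd_2+\lambda_cd_3). \tag{3}$$

For strictly increasing sequences $(R_i)$ and $(\xi_j)$ of length $l$, the determinant $\det[e^{-R_i\xi_j}]$ is nonzero, with a sign that depends only on $l$ [7]. The integral form of the Cauchy–Binet formula therefore gives

$$\det[M(\xi_i+\eta_j)]_{i,j=1}^l\ne0 \tag{4}$$

whenever $D$ has at least $l$ support points, and each of $(\xi_i)$ and $(\eta_j)$ consists of $l$ distinct nonnegative numbers.

We use three standard facts about binary trees (see [13]).

(T1) Some interior vertex has at most $n/2$ leaves in each of its three branches. Its two largest branches then have at least $n/3$ and $n/4$ leaves, respectively.

(T2) For any set of at least two leaves, some edge has at least a third of the set on each side.

(T3) If no edge separates two disjoint nonempty sets of leaves, then some edge has leaves of both sets on both of its sides.

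For disjoint sets of leaves $A,B$, the *flattening* is the matrix of the joint distribution of $X_A$ and $X_B$. Let $\operatorname{rk}(A|B)$ denote its rank. The following lemma is a known case of Kruskal's theorem [8], and its proof is the diagonalization argument used by Chang [5].

**Lemma 1** *Suppose that*
$$\sum_{h=1}^l w_h\,\alpha_h\otimes\gamma_h\otimes\beta_h=\sum_{h=1}^l w'_h\,\alpha'_h\otimes\gamma'_h\otimes\beta'_h,$$
*where $w,w'$ and all the factors are probability vectors. If $\sum_h w_h\alpha_h\otimes\beta_h$ has rank $l$ and the $\gamma_h$ are distinct, then the pairs $(w'_h,\gamma'_h)$ are a permutation of the pairs $(w_h,\gamma_h)$.*

**Proof.** Summing out the middle factor shows that each of the families $(\alpha_h)$, $(\alpha'_h)$, $(w'_h\beta'_h)$ is linearly independent, and that the first two have the same span. Write $\alpha'_g=\sum_hC_{hg}\alpha_h$, with $C$ invertible. Comparing coefficients of $\alpha_h$ gives
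$$w_h\gamma_h\otimes\beta_h=\sum_gC_{hg}w'_g\gamma'_g\otimes\beta'_g,\qquad w_h\beta_h=\sum_gC_{hg}w'_g\beta'_g.$$
Thus $C_{hg}(\gamma_h-\gamma'_g)=0$ for all $h,g$. Each column of $C$ has sum $1$ and only one nonzero entry, so $C$ is a permutation matrix. The assertion follows. ∎

## 3 Linear independence of the rate classes

In this section $D$ has a finite support $J$, with $|J|=m$. Put $\Omega=J\times S$. A function $F\in\mathbb C^\Omega$ consists of *blocks* $F_R\in\mathbb C^S$, one for each $R\in J$. Define the invertible operator $\Pi_s$ by $(\Pi_sF)_R=P_{Rs}F_R$. Let $L$ be the space of functions whose blocks are all equal, and put $L_s=\Pi_sL$. Note that $1\in L_s$. For subspaces $V,W$ of $\mathbb C^\Omega$, let $VW$ be the span of the pointwise products of their elements.

A *relation* of $V$ is a function $q$ with $\sum_{h\in\Omega} q(h)F(h)=0$ for all $F\in V$. For $k\ge1$, call $V$ *$k$-full* if the blocks of an element of $V$ can be prescribed arbitrarily on any set of at most $k$ rates. Equivalently, every nonzero relation of $V$ has more than $k$ nonzero blocks. The space $L$ is $1$-full, and $\Pi_s$ preserves $k$-fullness.

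We also need a weaker property. Call $V$ *$k$-selective* if, whenever $R\in I\subseteq J$ and $|I|\le k$, some $F\in V$ has $F_R$ nowhere zero and $F_{R'}=0$ for all other $R'\in I$.

Part (a) of the next lemma is a block version of an inequality of Sidiropoulos and Bro [14]. On its own it gives nothing, since it never takes us beyond $1$-fullness. The gain comes from (b) and (c), which use the fact that a faster rate acts like a slower one followed by further noise.

**Lemma 2** *Let $V$ be $k$-full, and let $s,u,u'>0$.*

*(a) If $W$ is $l$-selective, then $VW$ is $(k+l-1)$-full.*

*(b) The space $V\cdot\Pi_s(L_uL_{u'})$ is $(k+1)$-full.*

*(c) The space $L_{u'}\cdot\Pi_s(L_uV)$ is $(k+1)$-full.*

**Proof.** (a) Let $R\in I$ and $|I|\le k+l-1$. Write $I=I_1\cup I_2$, with $I_1\cap I_2=\{R\}$, $|I_1|\le k$ and $|I_2|\le l$. Take an element of $W$ that is nowhere zero at $R$ and vanishes on the rest of $I_2$. Multiplying it by elements of $V$ that vanish on $I_1\setminus\{R\}$, we obtain an arbitrary block at $R$ and zero on the rest of $I$. Now sum over $R\in I$.

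For the other parts, given $\rho\in J$ and $y\in S$, define
$$F^{u,y}(R,x)=P_{(R-\rho)u}(x,y).$$
This function belongs to $L_u$. Its block at $\rho$ is the indicator of $y$, and its blocks at rates $R>\rho$ are strictly positive.

(b) Suppose that $q\ne0$ is a relation with at most $k+1$ nonzero blocks. It is also a relation of $V$, so it has exactly $k+1$. Let $\rho$ be the least rate among them, and put
$$F=\Pi_s\Big(1-\sum_yF^{u,y}F^{u',y}\Big).$$
Then $F_\rho=0$. For $R>\rho$ we have $F_R>0$, because the inner product of two strictly positive probability vectors is less than $1$. Hence $qF$ is a relation of $V$ with exactly $k$ nonzero blocks, a contradiction.

(c) The space in question contains $\Pi_sV$, so we may assume that $m>k$. Fix $I\subseteq J$ with $|I|=k+1$, and two rates $\rho<\sigma$ in $I$. For a subspace $U$, let $\mathcal N(U)$ be the space of its relations that vanish outside $I\times S$. We claim that, for every $k$-full $U$,

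$$\dim\mathcal N(L_uU)\le1,\quad\text{and}\quad \mathcal N(L_uU)\ne0\ \text{ implies }\ \dim\mathcal N(U)\ge r. \tag{5}$$

A nonzero element of $\mathcal N(U)$ has a nonzero block at every rate in $I$. Let $0\neq q\in\mathcal N(L_uU)$. Then $q\in\mathcal N(U)$, so $q_\sigma\ne0$. For each $y$, the function $qF^{u,y}$ belongs to $\mathcal N(U)$ and has a nonzero block at $\sigma$. Its block at $\rho$ is therefore nonzero too, which means that $q(\rho,y)\ne0$.

Thus evaluation at any one point $(\rho,y)$ is injective on $\mathcal N(L_uU)$. Also, the $r$ functions $qF^{u,y}$ are linearly independent, as their blocks at $\rho$ show. This proves (5).

Now let $U=\Pi_s(L_uV)$, which is $k$-full. The first part of (5), applied to $V$, gives $\dim\mathcal N(U)\le1<r$, since $\Pi_s$ acts invertibly on each block. The second part, applied to $U$ with $u'$ in place of $u$, gives $\mathcal N(L_{u'}U)=0$. ∎

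**Lemma 3** *Consider a rooted binary tree with positive edge lengths, root $v$, and leaf set $B$, where $|B|\ge6m$. Let $z$ be a point in the interior of an edge. Let $G\in\mathbb C^\Omega$ have all its blocks nonzero, with $G_0=1$ if $0\in J$. Then the $rm$ vectors*
$$\mathbb E\big[G(R,X_z)\,\mathbf 1\{X_B=\cdot\}\ \big|\ (R,X_v)=h\big],\qquad h\in\Omega,$$
*are linearly independent. In particular, taking $G=1$, so are the conditional distributions of $X_B$ given $(R,X_v)$.*

**Proof.** We build rooted trees from single leaves by steps of three kinds:

(i) join two trees at a new root;

(ii) join a tree to a cherry (a tree with two leaves);

(iii) join a tree to a leaf, and join the result to another leaf.

Call the steps (ii) and (iii) *gainful*. We first show by induction that a tree with $N\ge3$ leaves can be built with at least $(N+1)/6$ gainful steps.

A minimal rooted subtree with at least three leaves can be obtained by a step (ii). This settles $N\le5$. Next, if $N\ge5$ and neither child of the root is a leaf, we obtain the better bound $(N+2)/6$. Indeed, one subtree has at least three leaves, and the other either has at least three leaves or is a cherry. In the first case we add the two inductive bounds, and in the second we use step (ii).

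Finally, let $N\ge6$, and let one child of the root be a leaf. If the other child has no leaf as a child, the better bound applies to its $N-1$ leaves and gives $(N+1)/6$. Otherwise step (iii) gives $(N-1)/6+1$. This completes the induction. In particular, our tree can be built with more than $m$ gainful steps.

Associate with a rooted tree the space of the functions $h\mapsto\mathbb E[\varphi\mid h]$, where $\varphi$ ranges over the functions of its leaf states and $h$ specifies the rate and the root state. A single leaf has the space $L$. By conditional independence, joining trees with spaces $V,W$ by edges of lengths $s,u$ produces $\Pi_sV\cdot\Pi_uW$. By Lemma 2, a tree built with $g$ gainful steps has a $(g+1)$-full space.

Now insert the factor $G(R,X_z)$. If $z$ divides its edge into an upper part of length $s$ and a lower part of length $u$, then a factor $\Pi_{s+u}W$ is replaced by $\Pi_s(G\cdot\Pi_uW)$. If $W$ is $l$-full, this new space is $l$-selective. To see this, prescribe the block $\overline{G_R}$ at $R$, and zero at the other given rates, in $\Pi_uW$. The resulting block $P_{Rs}|G_R|^2$ is strictly positive, also when $R=0$.

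So Lemma 2(a) still applies at the upper end of this edge. If the edge was created in a gainful step, we replace that step by two steps of kind (i), and lose one unit. The final space is still $m$-full, that is, it equals $\mathbb C^\Omega$. This is the required independence. ∎

## 4 Inverting models with a bounded number of rates

Let $\theta$ have exactly $m$ rates. We call $\theta$ *stable* if the following holds: whenever $\theta_j=(T_j,t_j,Q_j,D_j)$ are models with at most $m$ rates and $p_{\theta_j}\to p_\theta$, we have $T_j=T$ for large $j$, and $\theta_j\to\theta$. No bounds are imposed on the parameters of $\theta_j$.

For each state $x$, count the distinct eigenvalues that have an eigenfunction not vanishing at $x$. Let $\kappa=\kappa(Q)$ be the least of these counts. Since $\sum_af_a(x)^2=1/\pi(x)>1$, we have $2\le\kappa\le r$.

**Theorem 1** *(a) If $n\ge54m$, then every model with exactly $m$ rates is stable. Moreover, any two models with at most $m$ rates and the same pattern distribution are equivalent.*

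*(b) Fix $T$, $Q$, and a distribution $D$ with exactly $m$ support points. If $n\ge4\lceil\log_\kappa m\rceil+5$, then $(T,t,Q,D)$ is stable for almost all $t$.*

**Proof.** Call $(A,c,B)$ a *tripod* of a tree if the sets of leaves $A,\{c\},B$ lie in three different branches at some vertex. In both (a) and (b) we first establish the following property of $\theta$.

($*$) Every binary tree $T'$ on the same leaves has a tripod $(A,c,B)$ for which one of these alternatives holds under $\theta$:

1. $\operatorname{rk}(A\cup\{c\}|B)>rm$ or $\operatorname{rk}(A|B\cup\{c\})>rm$;
2. $(A,c,B)$ is a tripod of $T$, and $\operatorname{rk}(A|B)=rm$.

*Property ($*$) in case (a).* By (T1), some vertex of $T'$ has branches with leaf sets $Y_1,Y_2$, where $|Y_1|\ge18m$ and $|Y_2|\ge12m$. Let $c$ be a leaf in the third branch. By (T2), some edge of $T$ has at least $6m$ leaves of $Y_1$ on each side. One of its sides contains at least $6m$ leaves of $Y_2$. So this edge separates some $A\subseteq Y_1$ from some $B\subseteq Y_2$, with $|A|=|B|=6m$. By Lemma 3, $\operatorname{rk}(A|B)=rm$.

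Let $z$ be the vertex at which the path from $c$ meets the subtree of $T$ spanned by $A\cup B$. If $z$ lies between the subtrees spanned by $A$ and by $B$, the second alternative holds. Otherwise, by symmetry, assume that $z$ lies in the subtree spanned by $B$. Root that subtree at its vertex $v$ nearest to $A$, and suppress its other vertices of degree two. As $T$ is binary, $z$ is then interior to an edge.

For a function $g$ on $S$ and $h\in\Omega$, put
$$\beta_h^g=\mathbb E\big[g(X_c)\mathbf 1\{X_B=\cdot\}\mid(R,X_v)=h\big].$$
Given $(R,X_v)$, the states $X_A$ are independent of $X_{B\cup\{c\}}$. Their $rm$ conditional distributions are linearly independent, by Lemma 3 and the invertibility of $\Pi_s$. Therefore $\operatorname{rk}(A\cup\{c\}|B)$ is the dimension of the complex span of all the $\beta_h^g$. This span contains the space $E$ with basis $(\beta^1_h)$, which has dimension $rm$.

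Suppose that the span equals $E$, and fix a nonconstant $g$. Then $\beta_h^1\mapsto\beta_h^g$ defines an endomorphism of $E$. Let $E_0$ be the span of the $\beta^1_{(0,x)}$ if $0\in J$, and let $E_0=0$ otherwise. The endomorphism preserves $E_0$, since $\beta^g_{(0,x)}=g(x)\beta^1_{(0,x)}$. It therefore has an eigenvalue $\zeta\in\mathbb C$ on the nonzero space $E/E_0$. In other words, a nontrivial combination of the vectors $\beta^{g-\zeta}_{(R,x)}$ with $R>0$ lies in $E_0$.

This contradicts Lemma 3, applied with $G_R=P_{Rd(c,z)}(g-\zeta)\neq0$ for $R>0$, and with $G_0=1$ if $0\in J$. Hence the first alternative holds.

*Property ($*$) in case (b).* Put $N=2+\lceil\log_\kappa m\rceil$. We claim that, for almost all $t$, any disjoint sets $A,B$ of at least $N$ leaves satisfy $\operatorname{rk}(A|B)\ge rm$, with strict inequality if no edge of $T$ separates them. The minors of a flattening are analytic in $t$, so for each pair $A,B$ it suffices to check this at one point, where zero lengths are allowed.

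Give length zero to all interior edges, and to the pendant edges of one leaf in $A$ and one leaf in $B$. Choose the other pendant lengths generically. The flattening becomes block diagonal, with one block for each state $x$ of the centre. This block is $\sum_RD(\{R\})\pi(x)\,\alpha_R\otimes\beta_R$, where $\alpha_R$ is the product of the distributions $P_{Rt_i}(x,\cdot)$ over the remaining leaves $i\in A$, and similarly for $\beta_R$.

Integrate $\alpha_R$ against products of eigenfunctions that do not vanish at $x$. Up to nonzero constants, this produces $e^{-R\xi}$ for at least $\kappa^{N-2}\ge m$ distinct values of $\xi$. So the $\alpha_R$ are linearly independent, and likewise the $\beta_R$. Each of the $r$ blocks has rank $m$.

If no edge separates $A$ from $B$, take an edge as in (T3), and give it length $1$ and the other interior edges length zero. On each of its sides, give pendant length zero to one leaf of $A$ and one leaf of $B$. The blocks are now indexed by the states $(x,y)$ at the ends of this edge. At least $N-2$ leaves remain in each set, so the same argument gives rank $m$ when $x=y$. The other blocks are nonzero. This proves the claim.

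Since $n\ge4N-3$, (T1) gives a tripod of $T'$ with $|A|,|B|\ge N$. If the first alternative fails, then $T$ has an edge separating $A\cup\{c\}$ from $B$, and an edge separating $A$ from $B\cup\{c\}$. So the second alternative holds.

*Property ($*$) implies stability.* Let $p_{\theta_j}\to p_\theta$. It suffices to find, in any subsequence, a further subsequence for which the conclusion holds. So assume that $T_j=T'$ for all $j$, and take the tripod in ($*$).

Conditioning on the rate and on the state at the centre of this tripod writes the distribution of $(X_A,X_c,X_B)$ under $\theta_j$ as a mixture of $rm$ product distributions, with zero weights allowed. Along a subsequence all weights and factors converge. Hence the distribution under $\theta$ is also such a mixture. This excludes the first alternative, so the second holds.

Let $\tau$ be the distance from $c$ to the centre of the tripod in $T$. Consider the random probability vector
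$$\Gamma=P_{R\tau}(X,\cdot),$$
where $R\sim D$ and $X\sim\pi$ are independent. Define $\tau_j$ and $\Gamma_j$ in the same way from $\theta_j$.

The $rm$ values of $\Gamma$ are distinct. Indeed, if $P_{R\tau}(x,\cdot)=P_{R'\tau}(y,\cdot)$ with $R\ge R'$, then $P_{(R-R')\tau}(x,\cdot)$ is the point mass at $y$, which forces $R=R'$ and $x=y$. Lemma 1, applied to the limiting mixture, now shows that $\Gamma_j\to\Gamma$ in distribution.

We have $\mathbb E\,\Gamma=\pi$ and, by reversibility,
$$\mathbb E[\Gamma(x)\Gamma(y)]=\pi(x)\,\mathbb E\,P_{2R\tau}(x,y).$$
Thus $\pi_j\to\pi$, and the matrices corresponding to $\mathbb E\,P_{2R\tau}$ under $\theta_j$ converge to it. Pass to a subsequence along which orthonormal eigenbases $(f_{a,j})$ of $Q_j$ converge. The limit $(f_a)$ is an orthonormal eigenbasis of $\mathbb E\,P_{2R\tau}$, and hence of $Q$. Denote the respective eigenvalues by $\lambda_{a,j}$ and $\lambda_a$. For every positive integer $l$,
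$$\mathbb E\Big(\sum_y\Gamma(y)f_a(y)\Big)^{2l}=M(2l\lambda_a\tau)\,\pi(f_a^{2l}),$$
and the analogous identity holds for $\theta_j$. Consequently

$$M_j(2l\lambda_{a,j}\tau_j)\to M(2l\lambda_a\tau). \tag{6}$$

Replace $\theta_j$ by the equivalent model with $\tau_j=\tau$ and $\lambda_{1,j}=\lambda_1$. For $a=1$, (6) says that all moments of the bounded variable $e^{-2\lambda_1\tau R}$ converge. So $D_j\to D$, and $M_j\to M$ pointwise.

As the $M_j$ are decreasing and $M$ is strictly decreasing, $M_j(\xi_j)\to M(\xi)$ implies $\xi_j\to\xi$. Applied to (6), this gives $\lambda_{a,j}\to\lambda_a$, and so $Q_j\to Q$. Applied to (2) with $a=1$, it gives convergence of all distances between leaves. Since $T$ is binary with positive edge lengths, the four-point condition [13] gives $T'=T$, and then $t_j\to t$. Thus $\theta$ is stable.

For the second assertion of (a), apply stability to the model with the larger number of rates, taking the other model as a constant sequence. ∎

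**Remarks.** Combining ranks of flattenings with Kruskal's theorem is the strategy of Rhodes and Sullivant [12], and part (b) follows it closely. Part (a) cannot be proved by examining one convenient parameter value, and Lemma 3 takes the place of that step. We have not tried to optimize the constant $54$.

## 5 Inverting models with an unrestricted rate distribution

We begin with a negative result. Call $Q$ *regular* if its eigenvalues are simple, no eigenfunction has a zero, and

$$\pi(f_{a_1}\cdots f_{a_l})\ne0\quad\text{for all } l\ge3 \text{ and } a_1,\dots,a_l\ge1. \tag{7}$$

A regular matrix has $\kappa=r$. Below, "almost every" refers to Lebesgue measure on the parameters $\pi$ and $(\pi(x)Q(x,y))_{x<y}$, for a fixed ordering of $S$.

**Lemma 4** *Almost every reversible rate matrix is regular. For each $r$ there is a regular matrix with integer eigenvalues.*

**Proof.** Put $O_{xa}=\sqrt{\pi(x)}f_a(x)$. After a choice of sign, $O$ lies in the connected analytic manifold of special orthogonal matrices whose column $0$ is positive. The parameters of $Q$ are smooth functions of $(O,\lambda_1,\dots,\lambda_{r-1})$, and the two parameter spaces have the same dimension. So it suffices to exclude a null set in the second one.

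Repeated eigenvalues and zero entries of $O$ occur on a null set. The quantity in (7) equals
$$\sum_xO_{x0}^{2-l}O_{xa_1}\cdots O_{xa_l},$$
which is analytic in $O$. Let one entry $O_{x0}$ tend to zero, while the other entries of its row and column stay away from zero. This is possible because the columns other than column $0$ may be rotated freely among themselves. Exactly one term of the sum is then unbounded, so the sum is not identically zero. Each of the countably many conditions (7) thus fails only on a null set.

For the last assertion, take a regular matrix with positive off-diagonal entries. Keep its eigenfunctions, move its nonzero eigenvalues to nearby distinct rationals, and clear denominators. ∎

**Theorem 2** *Let $Q$ be regular and $n\ge4$.*

*(a) Suppose that $D$ has at least $r^n$ support points. For almost every $\ell\in(0,\infty)^n$ there is $\delta>0$ with the following property. Let $(T,t)$ and $(T',t')$ be any two binary trees whose pendant lengths are within $\delta$ of $\ell$ and whose interior lengths are less than $\delta$. Then there is a distribution $D'$, with the same support as $D$, such that*

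$$p_{(T,t,Q,D)}=p_{(T',t',Q,D')}. \tag{8}$$

*(b) Suppose that the eigenvalues of $Q$ are integers, the largest being $\lambda^*$, and that $D$ has at least $2r^4\lambda^*n$ support points. Then (8) holds for some trees $T\ne T'$ with $n$ leaves, some positive $t,t'$, and some $D'$ with the same support as $D$.*

**Proof.** (a) For $a\in\{0,\dots,r-1\}^n$, put
$$g_a(T,t;R)=\mathbb E\Big[\prod_if_{a_i}(X_i)\ \Big|\ R\Big],\qquad \nu_a=\pi\Big(\prod_if_{a_i}\Big),\qquad \xi_a=\sum_i\lambda_{a_i}\ell_i.$$
The integrals $\int g_a\,dD$ determine the pattern distribution. By (7), $\nu_a=0$ only if $a$ has exactly one nonzero entry, or exactly two and they differ. In these cases $g_a$ vanishes on every tree. So we need only match the integrals indexed by $\mathcal A=\{a:\nu_a\ne0\}$.

For almost every $\ell$ the $\xi_a$ are distinct. The functions $g_a$ are uniformly bounded, and on every tree they tend to $\nu_ae^{-R\xi_a}$ as $\delta\to0$. We look for $D'$ of the form
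$$dD'=\Big(1+\sum_{b\in\mathcal A}y_be^{-R\xi_b}\Big)dD.$$
Equation (8) becomes the square linear system

$$\sum_{b\in\mathcal A}y_b\int g_a(T',t';R)e^{-R\xi_b}\,dD=\int\big(g_a(T,t;R)-g_a(T',t';R)\big)\,dD,\quad a\in\mathcal A. \tag{9}$$

By dominated convergence, its right side tends to zero and its matrix tends to $[\nu_aM(\xi_a+\xi_b)]$. This limit is invertible by (4). For small $\delta$ the system therefore has a solution with $\sum_b|y_b|<1/2$. The equation for $a=(0,\dots,0)$ says that $D'$ has total mass $1$, so $D'$ is as required.

(b) Take two different quartet trees. To the fourth leaf of each, attach the same rooted binary tree with $n-3$ leaves and all edges of length $1$. Given $R$ and the state at its root, the pattern probabilities of this rooted tree are polynomials in $e^{-R}$ of degree less than $2\lambda^*n$.

It therefore suffices to match the integrals of $e^{-jR}g_a$, where $0\le j<2\lambda^*n$ and $g_a$ is defined for the quartet. For almost every $\ell\in(0,\infty)^4$, the numbers $j+\xi_a$ are distinct, and there are at most $2r^4\lambda^*n$ of them. The argument of (a) applies with these exponents in place of the $\xi_a$. ∎

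Theorem 2 needs the number of rates to be large compared with the tree. In the opposite case, the competing model can be left completely unrestricted.

**Theorem 3** *Let $\theta$ have at most $m$ rates, and put $K=6m+13$. Assume that either*

*(i) $n\ge54m$ and the distances between pairs of leaves in $\theta$ are all different, or*

*(ii) $n>2^{2K^2}$.*

*Then every model $\theta'$ with $p_{\theta'}=p_\theta$ is equivalent to $\theta$.*

**Proof.** By Theorem 1(a), it suffices to show that $D'$ has at most $m$ support points. Suppose that it has more. The matrices $Q$ and $Q'$ have the same stationary distribution and the same eigenspaces. We use primes for quantities that belong to $\theta'$.

Suppose that an edge of $T$ separates $A$ from $B$, and let $f$ be an eigenfunction. Conditioning on $R$ and on the state at an end of that edge shows that any matrix of the form

$$\big[\mathbb E\,\varphi_i(X_A)f(X_l)\big]_{i,\ l\in B} \tag{10}$$

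is a sum of at most $m$ matrices of rank at most one. We will find such a matrix that equals $[\nu M'(\xi_i+\eta_l)]$, where $\nu\ne0$ and each of $\xi_i$ and $\eta_l$ takes at least $m+1$ distinct nonnegative values. This contradicts (4).

*Case (i).* As in the proof of Theorem 1(a), there are sets $A,B$ of size $6m$ that are separated by an edge in both trees. Take $f=f_1$, and $\varphi_i=f(X_i)$ for $i\in A$. By (2) for $\theta'$, the matrix (10) has the form $[M'(\xi_i+\eta_l)]$. By (2) for $\theta$, its entries are all different. Hence the $\xi_i$ are distinct, and so are the $\eta_l$.

*Case (ii).* Some path in $T'$ passes through at least $\log_2(n-1)\ge2K^2$ interior vertices. At each of them choose a leaf $i$ in the branch that leaves the path. Let $s_i$ be the position of that vertex along the path, and let $u_i$ be its distance from $i$. The $s_i$ are distinct, and
$$d'(i,l)=(u_i-s_i)+(u_l+s_l)\qquad\text{when } s_i<s_l.$$

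We can select $K$ of these leaves on which $u-s$ is constant, or $u+s$ is constant, or both functions are injective. Indeed, if the first two options fail, a greedy selection achieves the third, since each choice rules out fewer than $2K$ leaves. Reversing the path turns the second option into the first.

By (T2), some edge of $T$ has at least $2m+5$ of the selected leaves on each side. Walk along the path until $m+3$ leaves from one side have been passed, and let $A$ consist of these. At least $m+3$ leaves from the other side still lie ahead; let $B$ consist of those. If both functions are injective, then $f=f_1$ and $\varphi_i=f(X_i)$ give the required matrix.

It remains to treat constant $u-s$. Then $u+s$ is injective. Let $i_0$ and $i_1$ be the first and last leaves of $A$ along the path, and let $i$ range over the other $m+1$.

Suppose first that $\pi(f_af_bf_c)\ne0$ for some $a,b,c\ge1$, labelled so that $\lambda'_c$ is the least of the three eigenvalues. Take $\varphi_i=f_a(X_{i_0})f_b(X_i)$ and $f=f_c$. By (3), the argument of $M'$ in (10) is a constant plus
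$$(\lambda'_a+\lambda'_b-\lambda'_c)s_i+\lambda'_c(u_l+s_l).$$
Both coefficients are positive, so the matrix is as required.

If all these triple moments vanish, then $f_1^2$ is orthogonal to every nonconstant eigenfunction, so $f_1^2=1$. Take $f=f_1$ and $\varphi_i=f(X_{i_0})f(X_i)f(X_{i_1})$. The entries of (10) are now
$$M'\big(\lambda'_1d'(i_0,i)+\lambda'_1d'(i_1,l)\big),$$
and the injectivity of $u+s$ finishes the proof. ∎

**Remarks.**

1. In Theorem 2(a), $D$ may be any continuous gamma distribution. The identifiability proved in [1] therefore depends on the competing distributions being restricted as well. Evans and Warnow [6] found a related ambiguity for edge lengths. Our examples have short interior edges, and we give no estimate of $\delta$. In particular, they do not conflict with [10].

2. Some hypothesis on $Q$ is needed in Theorem 2. Suppose that $Q$ has linearly independent eigenfunctions $f,g$ that have either the same eigenvalue or disjoint supports. Put $\omega(x,y)=f(x)g(y)-g(x)f(y)$. Conditioning on the rate and on the two interior states of a quartet shows that $\mathbb E[\omega(X_i,X_j)\omega(X_k,X_l)]$ is zero if the quartet is $ij|kl$, and nonzero otherwise. The hypothesis depends only on the eigenspaces, so it passes to every competing model, and the tree is determined whatever $D$ is. This is the mechanism of the linear invariants of Lake [9] and Cavender [3]; see also [17]. It covers the Jukes–Cantor, Kimura two-parameter, HKY and Tamura–Nei matrices. We do not have a complete classification of the non-regular matrices.

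## 6 Applications

### 6.1 Consistency of MLE

**Corollary 1** *Let the sites be generated independently by a model $\theta$ with exactly $m$ rates and $n\ge54m$ leaves. Apply MLE over any family of models with at most $m$ rates that contains $\theta$. Then the probability of returning the true tree tends to $1$ as the number of sites grows. For fixed $T,Q,D$ and almost all edge lengths, $n\ge4\lceil\log_\kappa m\rceil+5$ leaves suffice.*

**Proof.** Stability implies (1), so Theorem 4 of [15] applies. ∎

The family need not be compact. For the discrete gamma model with four categories, the corollary covers all parameter values when $n\ge216$, and almost all edge lengths when $n\ge13$. With a positive proportion of invariable sites added, these numbers become $270$ and $17$. For a regular matrix on four states, $13$ and $17$ improve to $9$ and $13$. Our results do not settle these particular models on smaller trees.

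### 6.2 How many leaves are needed

By Lemma 4 and Theorem 2(b), for each $r$ there is $c_r>0$ such that, whenever $4\le n\le c_rm$, two different trees give the same pattern distribution with $m$ rates. The bound in Theorem 1(a) thus has the right order, even if only the tree is sought.

For regular $Q$, Theorem 2(a) shows that identifiability fails on a nonempty open set of edge lengths when $4\le n\le\log_rm$. The bound in Theorem 1(b) is therefore sharp up to a factor of $4$ and an additive constant.

Finally, we can say exactly which true rate distributions permit identification when nothing at all is assumed about the competing ones.

**Corollary 2** *For every regular $Q$, and so for almost every reversible rate matrix, the following conditions on $D$ are equivalent.*

*(i) For all sufficiently large $n$, every binary tree $T$ with $n$ leaves and all positive edge lengths $t$, no model on another tree has the pattern distribution $p_{(T,t,Q,D)}$.*

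*(ii) The support of $D$ is finite.*

**Proof.** Theorem 3 shows that (ii) implies (i). If (ii) fails, then Theorem 2(a) gives a counterexample to (i) for every $n\ge4$. ∎
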